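# Top-K reverses the ranking: error feedback is up to four times faster than compressed gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one agent and a worst-case contractive compressor, Berg Thomsen, Taylor and Dieuleveut showed that the error feedback methods EF and EF21 are slower than compressed gradient descent (CGD). We ask whether this remains true for Top-K sparsification, and prove that it does not. With Top-K in dimension $d=NK$, both methods converge on all $L$-smooth strongly convex functions exactly when the step size is below $2/(NL)$. As the condition number $\kappa$ grows, their optimal worst-case complexity is asymptotic to $N\kappa/4$. Per transmitted value, this equals the complexity of uncompressed gradient descent, including the constant. For large $K$ and $\kappa$, optimally tuned CGD is strictly slower for every $N\ge2$, by a factor tending to four as $N$ grows. For EF21 with any number of heterogeneous agents, we determine the threshold and the leading constant to within 10%.

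## 1 Introduction

Distributed training is often limited by the amount of data that agents can send to a server. Consider the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where agent $i$ holds $f_i$ and sends its messages through a compressor $\mathcal C$. Three standard methods with step size $\eta>0$ are the following.

**Compressed gradient descent (CGD).**
$$x_{k+1}=x_k-\frac\eta n\sum_i\mathcal C(\nabla f_i(x_k)).$$

**Classic error feedback (EF) [3]**, usually started from $e_0^{(i)}=0$.
$$m_k^{(i)}=\mathcal C\big(e_k^{(i)}+\eta\nabla f_i(x_k)\big),\qquad e_{k+1}^{(i)}=e_k^{(i)}+\eta\nabla f_i(x_k)-m_k^{(i)},\qquad x_{k+1}=x_k-\frac1n\sum_i m_k^{(i)}.$$

**EF21 [4]**, usually started from $h_0^{(i)}=\mathcal C(\nabla f_i(x_0))$.
$$x_{k+1}=x_k-\frac\eta n\sum_i h_k^{(i)},\qquad h_{k+1}^{(i)}=h_k^{(i)}+\mathcal C\big(\nabla f_i(x_{k+1})-h_k^{(i)}\big).$$

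These methods are normally analyzed through the contraction property
$$\|v-\mathcal C(v)\|^2\le\epsilon\|v\|^2. \tag{1}$$
Berg Thomsen, Taylor and Dieuleveut [1] found the exact optimal rates under (1) for $n=1$. In that model EF and EF21 tie, and CGD beats both.

Their lower bound uses $\mathcal C(v)=(1+\sqrt\epsilon)v$, which amplifies its input. The standard example of (1) is quite different. It is **Top-K**, which keeps $K$ entries of largest magnitude and sets the others to zero. Its constant $\epsilon=1-K/d$ cannot be lowered, so (1) alone cannot answer the following question.

> When the compressor is Top-K, does a single agent gain or lose by using error feedback, and by how much?

**Contributions.** Write $N=d/K$.

1. We find the exact step-size threshold $2/(NL)$ of EF and EF21 with Top-K, and the exact leading term of their optimal complexity (Theorem 1). The complexity improves on the tight contractive bound by the factor $(1+\sqrt\epsilon)^2$, which lies between 2.9 and 4.
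2. We show that CGD gets no such improvement for large $N$ (Theorem 2). The ranking of [1] is therefore reversed, with a limiting ratio of exactly four.
3. We extend the analysis to EF21 with any number of agents, losing only a factor $\sin 2>0.909$ (Theorem 3). For Top-K and large $\kappa$, this improves on the multi-agent theory of [2].

**Paper outline.** Section 2 reviews earlier work and fixes the performance measure. Section 3 states the results, Section 4 explains the method, and Section 5 lists what remains open. The appendix contains the remaining proofs.

**Notations.** Norms are Euclidean, and $v_I$ is the restriction of $v$ to an index set $I$. From now on $\mathcal C$ is Top-K, with ties broken arbitrarily, and $d=NK$ for an integer $N\ge2$.

## 2 Background

### 2.1 Theoretical results on CGD, EF and EF21

Under (1) with $\epsilon=1-1/N$, the optimal step size of EF and EF21 found in [1] equals $2/\big(N(1+\sqrt\epsilon)^2(L+\mu)\big)$. As $\kappa=L/\mu\to\infty$, the corresponding contraction factor is
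$$1-\frac{4+o(1)}{(1+\sqrt\epsilon)^2N\kappa}.$$
The factor for CGD is smaller, but has the same expansion [1, 6]. The sequel [2] proves that EF21 keeps its rate for every $n$ when the local functions share the parameters $(\mu,L)$.

Some analyses specific to Top-K add an assumption on the vectors being compressed [7, 8]. Moayedikia [9] uses the best-approximation property of Top-K to bound the memory of a different, compressed-momentum recursion.

For $n=1$, CGD with Top-K is greedy block coordinate descent [10]. For $K=1$, Stich, Raj and Jaggi [11] give a function on which greedy selection improves on uniform selection by only a constant factor. Our comparison requires the sharp constant, over all step sizes.

### 2.2 Related techniques

Our Lyapunov functions modify those of [1, 2], and the virtual iterate $x_k-e_k$ comes from [5].

In networked control, sending the largest error first is called the try-once-discard protocol [12]. Nešić and Teel [13] analyze it through a contraction like (1), and analyze round-robin transmission through time-dependent weights. We transfer weights of the second kind to the first protocol. Minima of quadratic forms are familiar Lyapunov functions for switched systems [14], and Wirtinger inequalities are a standard tool for sampled-data systems [15].

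Our hard instances for CGD exploit a cyclic symmetry, as do the heavy-ball counterexamples of [16].

### 2.3 Definitions & notation

For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$. We assume that every $f_i$ belongs to it, and denote the minimizer of $f$ by $x_\star$.

**Definition 1.** The worst-case rate of a method $\mathcal M$ with step size $\eta$, and its optimal complexity, are
$$\rho(\mathcal M_\eta)=\sup\ \limsup_{k\to\infty}\|x_k-x_\star\|^{2/k},\qquad T(\mathcal M)=\inf_{\eta:\ \rho(\mathcal M_\eta)<1}\ \frac1{\log(1/\rho(\mathcal M_\eta))}.$$
The supremum is over the functions, the tie-breaking and the initial state. As in [1], the initial state includes the memory $e_0^{(i)}$ or $h_0^{(i)}$.

Thus $T$ counts the iterations needed to reduce the squared error by a factor $\mathrm e$. For uncompressed gradient descent,
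$$T_{\rm GD}=\Big(2\log\frac{\kappa+1}{\kappa-1}\Big)^{-1}\sim\frac\kappa4 .$$

## 3 Main results

### 3.1 Comparison of all methods

The table gives the limiting behavior of $T/(N\kappa)$ as $\kappa\to\infty$, with $\epsilon=1-1/N$. Smaller is better.

| Method | Worst compressor satisfying (1) [1, 2] | Top-K (this paper) |
|---|---|---|
| CGD, $n=1$ | $(1+\sqrt\epsilon)^2/4$ | for large $K$: above $1/4$, and tends to $1$ as $N\to\infty$ |
| EF and EF21, $n=1$ | $(1+\sqrt\epsilon)^2/4$ | exactly $1/4$ |
| EF21, any $n$ | $(1+\sqrt\epsilon)^2/4$ | between $1/4$ and $0.275$ |

### 3.2 Exact threshold and leading-order complexity for EF and EF21

Sort the entries of $e\in\mathbb R^d$ by increasing magnitude and cut them into $N$ consecutive blocks of size $K$. Let $E_0(e),\dots,E_{N-1}(e)$ be the squared norms of these blocks.

For EF, put $z_k=x_k-x_\star-e_k$. For EF21, put $z_k=\nabla f(x_k)$ and $e_k=h_k-\nabla f(x_k)$.

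**Theorem 1.** *Let $n=1$ and $\mathcal M\in\{\mathrm{EF},\mathrm{EF21}\}$.*

*(a) Let $\theta>1$ and $\eta=2/(\theta N(L+\mu))$. The function*
$$\mathcal V_k=\|z_k\|^2+\theta\sum_{t=1}^{N-1}\frac{N-t}{t}\,E_t(e_k)$$
*satisfies $\mathcal V_{k+1}\le\rho\,\mathcal V_k$, where*
$$\frac1{1-\rho}=N\left(\frac{\theta(\kappa+1)^2}{4\kappa}+\frac1{\theta-1}\right).$$
*This holds for all $k\ge1$, and also for $k=0$ under the usual initialization.*

*(b) We have $\rho(\mathcal M_\eta)<1$ if and only if $\eta<2/(NL)$.*

*(c) We have*
$$N\,T_{\rm GD}\le T(\mathcal M)\le N\,\frac{(\kappa+1)(\kappa+4\sqrt\kappa+1)}{4\kappa},$$
*and the step size $\eta=2/\big(N(\sqrt L+\sqrt\mu)^2\big)$ gives the upper bound.*

Hence $T(\mathcal M)=NT_{\rm GD}\,(1+O(\kappa^{-1/2}))$, uniformly in $N$ and $K$. Each message contains a fraction $1/N$ of the entries. To leading order, both methods therefore send as many values as gradient descent, not counting indices.

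### 3.3 Compressed gradient descent is slower

**Theorem 2.** *Let $n=1$. Then $T(\mathrm{CGD})\le N\kappa$. Moreover, the quantity*
$$c(N):=\liminf_{K\to\infty}\ \liminf_{\kappa\to\infty}\ \frac{T(\mathrm{CGD})}{N\kappa}$$
*satisfies $c(N)>1/4$ for every $N\ge2$, and $c(N)\to1$ as $N\to\infty$. The lower bounds use quadratic functions and trajectories without ties.*

Together with Theorem 1, this answers our question:
$$\lim_{N\to\infty}\ \liminf_{K\to\infty}\ \liminf_{\kappa\to\infty}\ \frac{T(\mathrm{CGD})}{T(\mathrm{EF})}=4,$$
and likewise for EF21. As in [1], this compares worst cases, with each method tuned for the class.

### 3.4 Several agents

The local functions may now have different minimizers.

**Theorem 3.** *Let $n\ge1$, $\theta\in(1,3]$ and $\eta=2\sin2/(\theta N(L+\mu))$. Then $\rho(\mathrm{EF21}_\eta)\le\rho$, where*
$$\frac1{1-\rho}=N\left(\frac{\theta(\kappa+1)^2}{4\kappa\sin2}+\frac2{\theta-1}\right).$$
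*Furthermore, $\rho(\mathrm{EF21}_\eta)<1$ for every $\eta<2\sin2/(NL)$, while $\rho(\mathrm{EF21}_\eta)\ge1$ for every $\eta\ge2/(NL)$. Finally,*
$$NT_{\rm GD}\le T(\mathrm{EF21})\le\frac{N\kappa}{4\sin2}\big(1+O(\kappa^{-1/2})\big).$$

**Remark.** The upper bounds of Theorems 1 and 3 hold for any $K<d$, with $N=\lceil d/K\rceil$. They also hold for the rank-$K$ truncated SVD of matrices with $d$ columns (Appendix D).

## 4 Methodology

**Upper bounds.** If blocks of coordinates were sent in round-robin order, we could weight each error by its age. Top-K follows no schedule, but it leaves a residual whose sorted magnitudes are the smallest possible. We therefore assign fictitious ages to the coordinates and minimize over all assignments.

Given weights $w_1,\dots,w_{N-1}\ge0$ and a vector $e$ with at least $K$ zero entries, define
$$\Phi_w(e)=\min\sum_{t=1}^{N-1}w_t\|e_{I_t}\|^2.$$
The minimum is over ordered partitions $(I_0,\dots,I_{N-1})$ of the coordinates into sets of size $K$ with $e_{I_0}=0$. For decreasing weights, the rearrangement inequality gives $\Phi_w(e)=\sum_{t\ge1}w_tE_t(e)$.

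**Lemma 1 (Top-K inherits round-robin guarantees).** *Let $s$ be a quadratic form on $\mathbb R^2$, let $\rho>0$, and set $w_N=0$. Suppose that for all real $e,u$,*
$$w_1u^2+s(0,u)\le0,\qquad w_{t+1}(e+u)^2+s(e,u)\le\rho\,w_te^2\quad(1\le t<N). \tag{2}$$
*Let $e,u\in\mathbb R^d$, where $e$ has at least $K$ zero entries, and put $e^+=e+u-\mathcal C(e+u)$. Then*
$$\Phi_w(e^+)+\sum_{j=1}^ds(e_j,u_j)\le\rho\,\Phi_w(e).$$

*Proof.* Take a minimizing partition for $e$. Let $v=e+u$, and let $v'$ be $v$ with its entries in $I_{N-1}$ set to zero. The $i$-th largest magnitude of $v'$ is at least the $(i+K)$-th largest magnitude of $v$, which is the $i$-th largest magnitude of $e^+$.

The function $\Phi_w$ is invariant under permutations and nondecreasing in each magnitude, so $\Phi_w(e^+)\le\Phi_w(v')$. The partition $(I_{N-1},I_0,\dots,I_{N-2})$ is admissible for $v'$. Hence
$$\Phi_w(e^+)\le\sum_{t=0}^{N-1}w_{t+1}\|v_{I_t}\|^2.$$
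Apply (2) to each coordinate and sum. ∎

**Lower bound for CGD.** We build a quadratic with two kinds of coordinates. Most are *slow*: their gradient entries are nearly equal, and they must all move for the method to converge. The others are *decoys*, whose gradient entries are repeatedly pushed to the top by the updates. The decoys take a fixed share of every message, but their displacements have opposite signs and nearly cancel over time.

## 5 Conclusion

For large $N$, $K$ and $\kappa$, the contraction property describes the worst case of CGD with Top-K correctly. It overstates the worst case of error feedback by a factor of four, which is enough to reverse the ranking.

Two questions are not settled here.

- What is the exact rate of EF and EF21 with Top-K at finite $\kappa$? The bounds in Theorem 1(c) differ by $O(N\sqrt\kappa)$.
- Is the threshold of EF21 equal to $2/(NL)$ for every $n$? Theorem 3 places it between $1.818/(NL)$ and $2/(NL)$.

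## Organization of the appendix

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D proves the remark in Section 3.4. Auxiliary symbols are local to each appendix, except that Appendix C reuses those of A.1.

## A Proof of Theorem 1

### A.1 A common form for EF and EF21

We treat EF with $n=1$ and EF21 with any $n$. Bars denote averages over the agents. Define:

| | $z$ | $e^{(i)}$ | $u^{(i)}$ | $a=z+\bar e$ |
|---|---|---|---|---|
| EF | $x_k-x_\star-e_k$ | $e_k$ | $\eta\nabla f(x_k)$ | $x_k-x_\star$ |
| EF21 | $\nabla f(x_k)$ | $h_k^{(i)}-\nabla f_i(x_k)$ | $\nabla f_i(x_k)-\nabla f_i(x_{k+1})$ | $(x_k-x_{k+1})/\eta$ |

Since $-\mathcal C(-v)$ is also a Top-K selection of $v$, both methods take the form
$$z^+=z-\bar u,\qquad e^{(i)+}=e^{(i)}+u^{(i)}-\mathcal C(e^{(i)}+u^{(i)}).$$
Each $e^{(i)}$ has at least $K$ zero entries for $k\ge1$, and for $k=0$ under the usual initialization.

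Every $F\in\mathcal F_{\mu,L}$ satisfies [17, Theorem 2.1.12]
$$(L+\mu)\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\|\nabla F(x)-\nabla F(y)\|^2+\mu L\|x-y\|^2.$$
Apply this at $(x_k,x_\star)$ for EF and at $(x_k,x_{k+1})$ for EF21. In both cases,
$$2\langle u^{(i)},a\rangle\ge\lambda\|u^{(i)}\|^2+\nu\|a\|^2,\qquad \lambda:=\frac2{\eta(L+\mu)},\quad \nu:=\frac{4\kappa}{\lambda(\kappa+1)^2}\le\frac1\lambda.$$

For $c>0$, define $b$ by $1/b=1/\nu+1/c$. Cauchy–Schwarz gives $b\|z\|^2\le\nu\|a\|^2+c\|\bar e\|^2$. We also have the identity
$$\|z^+\|^2=\|z\|^2-2\langle\bar u,a\rangle+\langle\bar u,2\bar e+\bar u\rangle.$$
Combining these facts with $\|\bar e\|^2\le\frac1n\sum_i\|e^{(i)}\|^2$ yields
$$\|z^+\|^2\le(1-b)\|z\|^2+\langle\bar u,2\bar e+\bar u\rangle+\frac1n\sum_i\big(c\|e^{(i)}\|^2-\lambda\|u^{(i)}\|^2\big). \tag{3}$$

### A.2 Upper bounds

Let $n=1$. The step size in (a) gives $\lambda=\theta N$. Choose $c=(\theta-1)/N$, so that $1-b$ is the announced $\rho$. By (3) and Lemma 1, it suffices to check (2) for
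$$s(e,u)=2eu+u^2+ce^2-\theta Nu^2,\qquad w_t=\theta\,\frac{N-t}t.$$

Put $P=(t+1)(1+w_{t+1})=t+1+\theta(N-t-1)$, and note that $P\le\theta N$. For $t=0$, this is the first condition in (2). For $t\ge1$, use $(e+u)^2/(t+1)\le e^2/t+u^2$ to get
$$w_{t+1}(e+u)^2+s(e,u)=\frac{P(e+u)^2}{t+1}-(1-c)e^2-\theta Nu^2\le\frac{P-(1-c)t}{t}\,e^2=\Big(1-\frac c\theta\Big)w_te^2.$$
Finally, $\theta/c=N+1/c\le1/\nu+1/c=1/b$, so $1-c/\theta\le\rho$. This proves (a).

The function $\mathcal V_k$ dominates a positive multiple of $\|z_k\|^2+\|e_k\|^2$, and hence of $\|x_k-x_\star\|^2$. Thus $\rho(\mathcal M_\eta)\le\rho$. Taking $\theta=1+2\sqrt\kappa/(\kappa+1)$ and using $\log(1/\rho)\ge1-\rho$ gives the upper bound in (c).

If $\eta<2/(NL)$, choose $\mu'\in(0,\mu]$ with $\eta N(L+\mu')<2$. Applying (a) on the larger class $\mathcal F_{\mu',L}$ gives $\rho(\mathcal M_\eta)<1$.

### A.3 Lower bounds

Let $f(x)=\frac\ell2\|x\|^2$ with $\ell\in\{\mu,L\}$, and put $\delta=\eta\ell$. For both methods, $u=\delta a$ and $a^+=a-\mathcal C(e+u)$. Every pair $(a,e)$ is a possible initial state.

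Take $N'\le N$ such that $r:=|1-N'\delta|^{1/N'}>0$. Choose $N'$ disjoint blocks of size $K$, labeled $t=0,\dots,N'-1$. On block $t$, let the entries of $a$ have magnitude $r^{-t}$, and let $e=t\delta a$. Set all other entries to zero.

The entries of $e+u$ on block $t$ have magnitude $(t+1)\delta r^{-t}$. Top-K therefore selects block $N'-1$, without ties, provided that
$$r^{-j}>1-j/N'\qquad(1\le j<N'). \tag{4}$$
On that block, $a$ is multiplied by $1-N'\delta$ and $e$ is reset to zero. Relabel it as block $0$ and increase the other labels by one. The new state has the same form, scaled by $r$. Hence $\|x_k\|=r^k\|x_0\|$, with $x_0\ne0$.

*Case $\eta<2/(NL)$.* Take $N'=N$, and choose $\ell$ to maximize $r$. Then $0<r<1$, so (4) holds, and
$$\rho(\mathcal M_\eta)\ge\max\{|1-N\eta\mu|,\,|1-N\eta L|\}^{2/N}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2/N}.$$

*Case $\eta\ge2/(NL)$.* Take $\ell=L$ and $N'=\lceil2/\delta\rceil\le N$, so that $r\ge1$. If $N'=1$, condition (4) is empty. Otherwise $(N'-1)\delta<2$, and
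$$r^{N'}=N'\delta-1<1+\frac2{N'-1}\le\Big(\frac{N'}{N'-1}\Big)^{N'}.$$
Thus $r^{-j}>(1-1/N')^j\ge1-j/N'$, which is (4). It follows that $\rho(\mathcal M_\eta)\ge1$.

This completes (b) and (c). ∎

## B Proof of Theorem 2

For $\eta=1/L$, smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac{\|\mathcal C(\nabla f(x_k))\|^2}{2L}\le f(x_k)-\frac{\|\nabla f(x_k)\|^2}{2NL}.$$
By strong convexity, $f(x_k)-f(x_\star)$ contracts by $1-1/(N\kappa)$. Hence $T(\mathrm{CGD})\le N\kappa$. The rest of this appendix proves the lower bounds.

### B.1 Self-similar trajectories

**Definition 2.** Let $S,B>0$. An *$(S,B)$-instance of size $(d_0,K_0)$* consists, for every $r<1$ close enough to $1$, of:

- a signed permutation matrix $U$ of order $d_0$;
- a vector $g\in\mathbb R^{d_0}$ with exactly $K_0$ entries of magnitude $1$ and all others of smaller magnitude, whose Top-$K_0$ part we denote by $m$;
- a symmetric matrix $H$ that commutes with $U$, has spectrum in $[B(1-r),S]$, and satisfies $Hm=(I-rU)g$.

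**Lemma 2.** *Suppose there is an $(S,B)$-instance with $d_0<NK_0$. Then, for every sufficiently large $K$,*
$$\rho(\mathrm{CGD}_\eta)\ge(1-\eta\mu/B)^2$$
*whenever $\eta L\ge S$ and $\eta\mu$ is small enough.*

*Proof.* Direct sums of $(S,B)$-instances are $(S,B)$-instances. For an integer $D>B$, there is one of size $(D,1)$: take the cyclic shift, $g=(1,r,\dots,r^{D-1})$ and $H=(1-r^D)I$.

Write $K=jK_0+i$ with $0\le i<K_0$. Combine $j$ copies of the given instance with $i$ copies of the small one. For large $K$, the dimension $jd_0+iD$ is at most $NK$. Add coordinates on which $g=0$, $U=I$ and $H=SI$ to reach size $(NK,K)$.

Set $r=1-\eta\mu/B$ and $f(x)=x^\top Hx/(2\eta)$. Then $f\in\mathcal F_{\mu,L}$, and CGD satisfies
$$\nabla f(x_{k+1})=\nabla f(x_k)-H\,\mathcal C(\nabla f(x_k)).$$
Start from $x_0=\eta H^{-1}g$. Since $\mathcal C(r^kU^kg)=r^kU^km$, induction gives $\nabla f(x_k)=r^kU^kg$. Therefore $\|x_k\|=r^k\|x_0\|$. ∎

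Two isotropic examples supplement this lemma.

- If $\eta L\ge2$, take $f=\frac L2\|x\|^2$ and a nonzero $K$-sparse starting point. This gives $\rho(\mathrm{CGD}_\eta)\ge1$.
- If $\eta\mu<1$, take $f=\frac\mu2\|x\|^2$ and start from $N$ blocks with entries $(1-\eta\mu)^{j/N}$, $0\le j<N$. They are selected cyclically, so $\rho(\mathrm{CGD}_\eta)\ge(1-\eta\mu)^{2/N}$.

We may therefore restrict attention to $\eta L<2$. Then $\eta\mu<2/\kappa$, so as $\kappa\to\infty$, uniformly over the step sizes with $\rho(\mathrm{CGD}_\eta)<1$,
$$\frac1{\log(1/\rho(\mathrm{CGD}_\eta))}\ge(1-o(1))\,\frac{B\kappa}{2\eta L}. \tag{5}$$
Here $B=N$ is always allowed. The value of $B$ from Lemma 2 is allowed when $\eta L\ge S$.

The next lemma constructs the matrix $H$. For a real vector $v$, let $v_\omega$ be its orthogonal projection onto the complex eigenspace of $U$ with eigenvalue $\omega$.

**Lemma 3.** *Let $0<\ell<S$ and $y=(I-rU)g-\ell m$. Suppose that, for every $\omega$,*
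$$y_\omega^*m_\omega\in\mathbb R,\qquad \|y_\omega\|^2\le(S-\ell)\,y_\omega^*m_\omega. \tag{6}$$
*Then there is a real symmetric $H$ that commutes with $U$, has spectrum in $[\ell,S]$, and satisfies $Hm=(I-rU)g$.*

*Proof.* Take
$$H=\ell I+\sum_{\omega:\,y_\omega\ne0}\frac{y_\omega y_\omega^*}{y_\omega^*m_\omega}.$$
The denominators are positive by (6). The terms for $\omega$ and $\bar\omega$ are conjugate, so $H$ is real and symmetric. Each term commutes with $U$.

Since the eigenspaces are orthogonal, $Hm=\ell m+y$. For the same reason, each eigenvalue of $H$ is either $\ell$ or of the form $\ell+\|y_\omega\|^2/(y_\omega^*m_\omega)\le S$. ∎

### B.2 A strict gap for every $N$

Let $D=2N$ and $\gamma=1/D$. In $\mathbb R^{D+3}$, let $s_0,\dots,s_{D-1}$ be the first $D$ basis vectors, and let $q$ be the indicator of the last three coordinates. Let $Us_j=s_{j+1\bmod D}$, and let $U=-I$ on the last three coordinates. Define
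$$v=\gamma\sum_j(-1)^js_j+(1+\gamma)q,\qquad g=\sum_jr^js_j+v.$$
Then $Uv=-v$. The Top-4 part of $g$ is $m=(1+\gamma)(s_0+q)$, and all other entries have smaller magnitude.

We have $(I-rU)g=(1-r^D)s_0+(1+r)v$. With $\ell=(1-r^D)/(1+\gamma)$, this gives
$$y=(1+r)v-(1-r^D)q,$$
which lies in the eigenspace for $-1$. As $r\to1$,
$$\frac{\|y\|^2}{y^\top m}\to2\,\frac{\gamma+3(1+\gamma)^2}{\gamma(1+\gamma)+3(1+\gamma)^2}<2,\qquad \frac\ell{1-r}\to\frac D{1+\gamma}>\frac{3N}2.$$

Apply Lemma 3 and divide $g$ by $1+\gamma$. We obtain an $(S,3N/2)$-instance of size $(2N+3,4)$ for some $S<2$. Since $2N+3<4N$, Lemma 2 applies. Using (5) with $B=N$ when $\eta L<S$, and with $B=3N/2$ otherwise, gives
$$c(N)\ge\min\Big\{\frac1{2S},\frac38\Big\}>\frac14.$$

### B.3 Instances for large $N$

In the following lemma, $p$ is approximately the share of each message left to the slow coordinates.

**Lemma 4.** *Let $p\in(0,1)$ be rational and let $\beta\in[0,1)$. Suppose that*
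$$\alpha:=\frac{(1-p)(1-\beta)}p<2,\qquad S>S_0:=2\beta+\frac{(1-\beta)^2}{2p}.$$
*For every $\delta\in(0,1)$ and every sufficiently large $N$, there is an $\big(S,(1-\delta)N/p\big)$-instance with $d_0<NK_0$.*

*Proof.* **Step 1: parameters independent of $N$.** Direct calculation gives $p\alpha^2+(1-p)(1+\beta)^2=2(1-p)S_0$. We can thus fix $\gamma\in(0,\delta/3)$ with $\alpha+2\gamma<2$ and
$$(1+\gamma)\big[p(\alpha+2\gamma)^2+(1-p)(1+\beta)^2\big]<2(1-p)S. \tag{7}$$

Next, fix $\zeta\in(0,1)$ and an integer $J$ such that $A(\omega):=(1-\omega)\sum_{j=0}^{J-1}\zeta^j\omega^j$ satisfies
$$0<|A(\omega)|^2\le(1+\gamma)\operatorname{Re}A(\omega)\qquad(|\omega|=1,\ \omega\ne1). \tag{8}$$
To see that this is possible, consider first $J=\infty$. Then $A=(1-\omega)/(1-\zeta\omega)$ and $|A|^2=\frac2{1+\zeta}\operatorname{Re}A$. Choose $\zeta$ with $\frac2{1+\zeta}<1+\gamma$.

For $\omega=\mathrm e^{\mathrm i\phi}$,
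$$|\operatorname{Re}((1-\omega)\omega^j)|=2\,|\sin\tfrac{(2j+1)\phi}2\,\sin\tfrac\phi2|\le(j+\tfrac12)|1-\omega|^2.$$
Hence both $|A|^2/|1-\omega|^2$ and $\operatorname{Re}A/|1-\omega|^2$ converge uniformly as $J\to\infty$. Their limits are bounded away from zero, so (8) holds for large $J$. Put $M=2J$.

**Step 2: coordinates.** Let $R$ be the largest even integer with $pRM+3M\le N$, and put $D=RM$. For large $N$, we have $R\ge2$ and
$$(1-2\gamma)D\ge(1-\delta)N/p. \tag{9}$$

The slow coordinates form $D$ groups of size $K_s$, with indicator vectors $s_j$, $j\in\mathbb Z_D$.

The decoy coordinates are indexed by the functions $\chi:\mathbb Z_D\to\{-1,0,1\}$ that have sum zero and whose support is one full residue class modulo $M$. All such functions are repeated equally often, giving $K_q$ coordinates per class. Let $q_j$ be the vector whose entry at $\chi$ is $\chi(j)$, and which vanishes on the slow coordinates.

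Since $p$ is rational, we can choose the multiplicities so that
$$K_s:\frac{R}{R-1}K_q=p:(1-p). \tag{10}$$
Put $K_0=K_s+K_q$. Then $K_s/K_0\le pR/(R-1)$, so
$$d_0=DK_s+MK_q<(pD+3M)K_0\le NK_0.$$

Translation on $\mathbb Z_D$ induces a permutation matrix $U$ with $Us_j=s_{j+1}$ and $Uq_j=q_{j+1}$. For $\omega^D=1$, the vectors
$$\hat s_\omega=\sum_j\omega^{-j}s_j,\qquad \hat q_\omega=\sum_j\omega^{-j}q_j$$
are orthogonal and lie in the eigenspace for $\omega$.

We have $\|q_j\|^2=K_q$. Vectors $q_j$ from different classes have disjoint supports. Those from one class sum to zero, so by symmetry any two of them have inner product $-K_q/(R-1)$. It follows that
$$\|\hat s_\omega\|^2=DK_s,\qquad \|\hat q_\omega\|^2=\begin{cases}0&\text{if }\omega^M=1,\\ D\frac R{R-1}K_q&\text{otherwise.}\end{cases} \tag{11}$$

**Step 3: the gradient.** For $0\le j<J$, set
$$\tau_j=\zeta^j,\qquad \tau_{-j-1}=-\beta\zeta^j,\qquad \sigma^0_j=1-\gamma+\gamma\zeta^j,\qquad \sigma^0_{-j-1}=1-\gamma-(\alpha+\gamma)\zeta^j.$$
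At all other indices of $\mathbb Z_D$, set $\tau_j=0$ and $\sigma_j^0=1-\gamma$. Then $\sigma^0_0=\tau_0=1$. All other values have magnitude at most a constant smaller than $1$ and independent of $D$.

For $\omega^D=1$ and $\omega\ne1$,
$$(1-\omega)\sum_j\tau_j\omega^j=A+\beta\bar A,\qquad (1-\omega)\sum_j\sigma^0_j\omega^j=\gamma A+(\alpha+\gamma)\bar A=:G^0.$$
By the definition of $\alpha$,
$$pG^0+(1-p)(A+\beta\bar A)=2(1-p+p\gamma)\operatorname{Re}A. \tag{12}$$

We now perturb $\sigma^0$. Put $G_q(\omega)=(1-r\omega)\sum_j\tau_j\omega^j$. Define $\sigma$ by requiring that $\sigma_0=1$ and that $G_s(\omega):=(1-r\omega)\sum_j\sigma_j\omega^j$ satisfy, for $\omega\ne1$,
$$G_s(\omega)=\begin{cases}S/2&\text{if }\omega^M=1,\\ \operatorname{Re}G^0(\omega)-\mathrm i\,\frac{1-p}p\operatorname{Im}G_q(\omega)&\text{otherwise.}\end{cases}$$
These conditions are invariant under conjugation. They determine a unique real vector $\sigma$, which depends continuously on $r$ up to and including $r=1$.

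At $r=1$, equation (12) shows that $G_s=G^0$ whenever $\omega^M\ne1$. Fourier inversion then gives
$$\sigma_j-\sigma_j^0=\frac1D\sum_{\omega^M=1,\ \omega\ne1}\frac{S/2-G^0(\omega)}{1-\omega}\,(\omega^{-j}-1)=O(1/D),$$
uniformly in $j$, because $M$ and $G^0$ do not depend on $D$. Thus, for large $N$ and then for $r$ close to $1$,
$$|\sigma_j|<1\quad(j\ne0),\qquad \sum_j\sigma_j>(1-2\gamma)D. \tag{13}$$

Let $g=\sum_j(\sigma_js_j+\tau_jq_j)$. The indices $-J,\dots,J-1$ lie in distinct classes modulo $M$, so each decoy entry of $g$ equals $\pm\tau_j$ for one such index. Hence $g$ has exactly $K_0$ entries of magnitude $1$, all others are smaller, and $m=s_0+q_0$.

**Step 4: the Hessian.** Take $\ell=(1-2\gamma)D(1-r)$ in Lemma 3. Then
$$Dm_\omega=\hat s_\omega+\hat q_\omega,\qquad Dy_\omega=(G_s-\ell)\hat s_\omega+(G_q-\ell)\hat q_\omega.$$

Suppose first that $\omega^M=1$. Then $\hat q_\omega=0$, so (6) reduces to $G_s(\omega)\in[\ell,S]$. For $r$ close to $1$, this holds by (13) if $\omega=1$, and by the definition of $G_s$ otherwise.

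Suppose next that $\omega^M\ne1$. By (10) and (11), up to a common positive factor, $m_\omega^*y_\omega$ and $\|y_\omega\|^2$ are respectively
$$pG_s+(1-p)G_q-\ell\qquad\text{and}\qquad p|G_s-\ell|^2+(1-p)|G_q-\ell|^2.$$
The first expression is real by the definition of $G_s$. At $r=1$ we have $\ell=0$, and (7), (8) and (12) give
$$\begin{aligned}p|G_s|^2+(1-p)|G_q|^2&\le\big[p(\alpha+2\gamma)^2+(1-p)(1+\beta)^2\big]|A|^2\\&<2(1-p)S\operatorname{Re}A\ \le\ S\big(pG_s+(1-p)G_q\big).\end{aligned}$$
So the inequality in (6) is strict at $r=1$. There are finitely many $\omega$, so it persists for $r$ close to $1$.

Lemma 3 now supplies $H$, and (9) gives the required lower bound on its spectrum. ∎

### B.4 Covering all step sizes

Fix $\delta\in(0,1)$. For each $\xi\in[\frac{1+\delta}2,2]$, we choose parameters satisfying the hypotheses of Lemma 4 and
$$S<\xi,\qquad 2p\xi<1+\delta. \tag{14}$$

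- If $\xi\le3/2$, take $\beta=0$ and a rational $p<1$ slightly larger than $1/(2\xi)$. Then $p>1/3$, so $\alpha<2$, and $S_0=1/(2p)<\xi$.
- If $\xi>3/2$, take $\beta=1/2$ and $p=1/4$. Then $\alpha=S_0=3/2$.

In both cases, take any $S\in(S_0,\xi)$.

The conditions (14) are open in $\xi$, so finitely many parameter choices cover the interval. For large $N$, and then for large $K$, Lemmas 2 and 4 apply to all of them.

If $\eta L\in[\frac{1+\delta}2,2)$, use (5) with $B=(1-\delta)N/p$, and (14) with $\xi=\eta L$. If $\eta L<\frac{1+\delta}2$, use (5) with $B=N$. In either case,
$$\frac1{\log(1/\rho(\mathrm{CGD}_\eta))}\ge(1-o(1))\,\frac{1-\delta}{1+\delta}\,N\kappa.$$
Hence $\frac{1-\delta}{1+\delta}\le c(N)\le1$ for all large $N$. Since $\delta$ is arbitrary, $c(N)\to1$. ∎

## C Proof of Theorem 3

In the next two lemmas, $u_0,\dots,u_{N-1}$ are real numbers, $e_0=0$ and $e_{t+1}=e_t+u_t$.

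**Lemma 5.** *Let $\rho>0$, and let $s$ be a quadratic form with $s(e,0)\ge0$ for all $e$. If $\sum_{t<N}\rho^{-t}s(e_t,u_t)\le0$ for every sequence $(u_t)$, then there are nonnegative weights satisfying (2).*

*Proof.* Set $W_N=0$, and define backwards
$$W_t(e)=\rho^{-1}\sup_u\{s(e,u)+W_{t+1}(e+u)\}.$$
Taking $u=0$ shows that $W_t\ge0$. The hypothesis says that $W_0(0)=0$. The inequality $W_{t+1}(u)\le\rho W_t(0)-s(0,u)$ then shows, by induction, that $W_1,\dots,W_N$ are finite.

These functions are even and homogeneous of degree two, so $W_t(e)=w_te^2$ for $t\ge1$. The recursion gives (2). ∎

**Lemma 6.** *With $\xi=N\cot1$,*
$$\sum_{t<N}\frac{(\xi u_t+e_t+u_t/2)^2}{2\xi}\le\frac N{\sin2}\sum_{t<N}u_t^2,\qquad \sum_{t<N}e_t^2\le\frac{N^2}2\sum_{t<N}u_t^2.$$

*Proof.* The second inequality follows from $e_t^2\le t\sum_ju_j^2$.

For the first, let $y$ be the piecewise linear function on $[0,1]$ with $y(t/N)=e_t$. Since $y(0)=0$, integration by parts gives
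$$0\le\int_0^1\big(y'(x)-y(x)\cot x\big)^2dx=\int_0^1y'^2-y(1)^2\cot1-\int_0^1y^2.$$
Therefore
$$\int_0^1(y'\cot1+y)^2=\cot^21\int_0^1y'^2+y(1)^2\cot1+\int_0^1y^2\le\frac1{\sin^21}\int_0^1y'^2=\frac N{\sin^21}\sum_tu_t^2.$$
The mean of $y'\cot1+y$ on $[t/N,(t+1)/N]$ is $\xi u_t+e_t+u_t/2$. By Jensen's inequality, the left side is at least $\frac1N\sum_t(\xi u_t+e_t+u_t/2)^2$. Multiply by $N/(2\xi)$ to conclude. ∎

*Proof of Theorem 3.* In (3) we now have $\lambda=\theta N/\sin2$. Choose $c=(\theta-1)/(2N)$, so that $1-b$ is the announced $\rho$.

The inequality $4\langle v,v'\rangle\le\|v+v'\|^2$ and convexity give
$$\langle\bar u,2\bar e+\bar u\rangle\le\frac{\|\xi\bar u+\bar e+\bar u/2\|^2}{2\xi}\le\frac1n\sum_i\frac{\|\xi u^{(i)}+e^{(i)}+u^{(i)}/2\|^2}{2\xi}.$$
Thus (3) implies
$$\|z^+\|^2\le\rho\|z\|^2+\frac1n\sum_{i,j}s(e_j^{(i)},u_j^{(i)}),\qquad s(e,u):=\frac{(\xi u+e+u/2)^2}{2\xi}+ce^2-\lambda u^2.$$

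Since $1/\nu\ge N$, we have $1/(Nb)\ge1+2/(\theta-1)$. Hence $\rho^N\ge1-Nb\ge2/(\theta+1)$. Using $1\le\rho^{-t}\le(\theta+1)/2$ and Lemma 6,
$$\sum_{t<N}\rho^{-t}s(e_t,u_t)\le\frac N{\sin2}\left[\frac{\theta+1}2\Big(1+\frac{\theta-1}4\Big)-\theta\right]\sum_tu_t^2.$$
The bracket equals $(\theta-1)(\theta-3)/8\le0$.

Lemma 5 therefore supplies weights $w$. Applying Lemma 1 to each agent shows that
$$\mathcal V_k=\|\nabla f(x_k)\|^2+\frac1n\sum_i\Phi_w\big(h_k^{(i)}-\nabla f_i(x_k)\big)$$
satisfies $\mathcal V_{k+1}\le\rho\mathcal V_k$ for $k\ge1$. Since $\mathcal V_k\ge\mu^2\|x_k-x_\star\|^2$, the rate follows. The choice $\theta=1+\kappa^{-1/2}$ gives the upper bound on $T$.

For any $\eta<2\sin2/(NL)$, choose $\mu'\in(0,\mu]$ and $L'\ge L$ such that $2\sin2/(\eta N(L'+\mu'))\in(1,3]$. Applying the result on $\mathcal F_{\mu',L'}$ gives $\rho(\mathrm{EF21}_\eta)<1$.

The lower bounds follow by giving every agent the function and initial state of A.3. ∎

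## D Other dimensions and low-rank compression

If $K$ does not divide $d$, append $NK-d$ zero coordinates to $z$, $e^{(i)}$ and $u^{(i)}$, where $N=\lceil d/K\rceil$. A padded Top-K selection is a Top-K selection of the padded vector, so the proofs of the upper bounds are unchanged.

For matrices, pad to $NK$ columns and use the Frobenius norm. Define
$$\Phi_w(E)=\min\sum_{t\ge1}w_t\|EP_t\|^2,$$
where $P_0,\dots,P_{N-1}$ range over rank-$K$ orthogonal projectors with sum $I$ and $EP_0=0$.

This function depends only on the singular values of $E$. It is also nondecreasing in them: if those of $E$ are at most those of $E'$, an orthogonal change of basis for $E$ gives $E^\top E\preceq E'^\top E'$.

Let $\mathcal C$ be the rank-$K$ truncated SVD, and write $\sigma_i$ for the $i$-th largest singular value. Since $VP_{N-1}$ has rank at most $K$, Weyl's inequality gives
$$\sigma_i(V-VP_{N-1})\ge\sigma_{i+K}(V)=\sigma_i(V-\mathcal C(V)).$$
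This replaces the sorting step in Lemma 1. Inequality (2) is then applied entrywise in an orthonormal basis adapted to the $P_t$. The sum of $s$ over all entries does not depend on that basis, because $s$ is a quadratic form. The remaining steps are unchanged, with singular values in place of magnitudes in the definition of $E_t$. ∎
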